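\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Tangent space estimation in polynomial time]{Optimal tangent space estimation in time polynomial in the dimension of the manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tangent spaces of an $m$-dimensional manifold in $\R^n$ are usually estimated from nearby samples, but samples have near neighbors only when their number is exponential in $m$. We show that near neighbors are not needed. Let $K$ points be drawn almost uniformly from a ball of radius $r$ on an arbitrary submanifold of reach $\tau$, where $r/\tau$ is below an absolute constant. For $m\log m\lesssim K\le e^{\sqrt m}$, we estimate the tangent spaces throughout the ball with mean squared angle $O\big((r/\tau)^2\log m/\log K\big)$, in time polynomial in $K$ and $n$. Every fixed accuracy is therefore reached in time polynomial in both dimensions. We prove that this rate is minimax optimal, up to absolute constants, when $n\ge m^5$. The restriction on the sampling width is also of the right order: once $r/\tau$ is a large constant, no efficient statistical query algorithm does appreciably better than a random guess, even on almost round spheres that are determined by polynomially many samples. Along the way we show that centered local PCA works up to a constant fraction of the reach, in every dimension and codimension.
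\end{abstract}

\maketitle

\section{Introduction}

Many manifold learning algorithms begin by attaching a tangent space to each data point \cite{Donoho,ZhangZha,SingerWu}. The standard tool is a Principal Component Analysis (PCA) of the samples in a small ball, and its accuracy is improved by shrinking the ball. This becomes very expensive when the manifold dimension $m$ is large. Even on a flat piece of manifold, halving the radius discards all but a fraction $2^{-m}$ of the samples. The manifold model thus removes the curse of the ambient dimension $n$, but appears to replace it by a curse of the intrinsic dimension.

The purpose of this work is to decide whether this cost belongs to the problem or only to the method. We follow Tyagi, Vural and Frossard \cite{TVF}, who treat the size of the neighborhood (the \emph{sampling width}) and the number of points in it (the \emph{sampling density}) as separate resources, and ask how each must depend on $m$, $n$ and the curvature. We find that the width can be kept at a fixed fraction of the reach, and that any fixed accuracy then costs only polynomially many samples and operations.

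We briefly review what is known. In \cite{TVF}, uncentered PCA is applied to samples lying over a tangential cube. The sufficient conditions obtained there are a side length $O(n^{-1/2}m^{-1}|\mathcal K_{\max}|^{-1})$, where $\mathcal K_{\max}$ is the largest principal curvature, and $O(m^2\log n)$ samples. If $\sqrt n\,|\mathcal K_{\max}|$ is read as the inverse of the reach $\tau$, this is a radius of order $\tau/\sqrt m$. Kaslovsky and Meyer \cite{KM} study the trade-off between curvature and noise. Lim, Oberhauser and Nanda \cite{LON} give explicit guarantees on general manifolds, for a radius that decays like $m^{-5/2}$. For fixed $m$ and $K\to\infty$ samples, Aamari and Levrard \cite{AL} show that the minimax angle on $\mathcal C^k$ manifolds is $K^{-(k-1)/m}$ up to logarithms, and that local PCA attains it for $k=2$. Such rates begin to decrease only when $K$ is exponential in $m$. Recently, Wu and Maggioni \cite{WM} obtained rates governed by the intrinsic dimension, with constants polynomial in the ambient one, in a regression model. Tangent spaces can also be read from derivatives of a Gaussian-smoothed density \cite{Stanczuk,CLY}, and our estimator is of this type.

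Sample sizes polynomial in the dimension are better understood in regression. Bizeul and Klartag \cite{BK1} find the rate $\log m/\log K$ for Lipschitz functions under Gaussian and related designs. In \cite{BK2} they prove the underlying polynomial approximation inequality for all strongly log-concave measures, building on the heat flow method of Klartag and Putterman \cite{KP}; see also \cite{CGMV}. Polynomial denoisers are used in \cite{GKL} to learn Gaussian mixtures. These results do not apply directly here. No coordinates on the manifold are given, and the target is a derivative. Moreover, the projection of the volume measure to a tangent plane need not be log-concave, and its density can vary by a factor exponential in $m$.

Our contributions are as follows. First, we prove a Poincar\'e inequality of the optimal order for a ball on a manifold of positive reach and for its Gaussian reweightings. It implies that centered PCA works at widths proportional to the reach (Theorem \ref{thm:pca}). Second, we show that PCA followed by one linear least squares problem recovers the whole field of tangent spaces in polynomial time (Theorem \ref{thm:main}). This is our main result. Third, we prove a matching lower bound (Theorem \ref{thm:lower}). Finally, we show that a computational barrier appears when the width is a large multiple of the reach (Theorem \ref{thm:sq}).

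Section \ref{sec:setup} formulates the problem and Section \ref{sec:main} states the results. Section \ref{sec:analysis} presents the analysis, whose proofs are given in the appendix. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and open questions.

\section{Problem Formulation}\label{sec:setup}

\subsection{Notations}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|Z\|_2=(\E|Z|^2)^{1/2}$ for a random vector $Z$. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive absolute constants. In particular, they never depend on $m$ or $n$. The absolute constant $c_0$ is sufficiently small, and $m_0$ is sufficiently large. Running times count arithmetic operations, with a symmetric eigendecomposition regarded as a polynomial-time step.

\subsection{Framework}
Let $S\subset\R^n$ be a smooth submanifold of dimension $m\ge2$, without boundary and closed as a set. Let $\Pi_X$ be the orthogonal projection onto the tangent space $T_XS$, and let $\Pi_X^\perp=I-\Pi_X$. Our only quantitative assumption on $S$ is that its reach is at least $\tau$. By \cite[Theorem 4.18]{Federer}, this is equivalent to
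\begin{equation}\label{eq:reach}
|\Pi_X^\perp(X'-X)|\le\frac{|X'-X|^2}{2\tau}\qquad\text{for all }X,X'\in S.
\end{equation}
For a reference point $P\in S$ and a sampling width $r$, let $\Omega=\{X\in S:|X-P|\le r\}$, and let $\mu_0$ be the normalized volume measure on $\Omega$. The samples $X_1,\dots,X_K$ are independent, with an unknown law $\mu$ such that
\[
\tfrac12\le d\mu/d\mu_0\le2 .
\]
No continuity of this density is assumed. We call $(S,P,\mu)$ an \emph{instance}.

An estimator receives the samples, $m$ and $r$. It returns a rule $\widehat T$ that assigns an $m$-dimensional subspace $\widehat T(X)$, with projection $\widehat\Pi_X$, to each point $X$. If $\theta_1(X),\dots,\theta_m(X)$ are the principal angles between $\widehat T(X)$ and $T_XS$, its error is
\[
\risk(\widehat T)=\int\frac1m\sum_{j=1}^m\sin^2\theta_j(X)\,d\mu(X)=\frac1{2m}\int\|\widehat\Pi_X-\Pi_X\|_F^2\,d\mu(X).
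\]
This is the Frobenius criterion of \cite{TVF}, scaled to lie in $[0,1]$ and evaluated at a typical data point.

To discuss computational limits we use the statistical query model \cite{Kearns}, which was applied to manifold estimation in \cite{AK}. In this model the algorithm is told a point $O$ with $|O-P|\le r$, and it sees no samples. It adaptively chooses functions $\phi:\R^n\to[-1,1]$, and an oracle returns each $\int\phi\,d\mu$ up to an additive error called the tolerance.

\subsection{Problem statement}
We consider the two questions of \cite{TVF}, now for arbitrary estimators.
\begin{itemize}
\item \emph{Question 1:} How large can the sampling width $r$ be, if the tangent spaces are to be found with resources polynomial in $m$ and $n$?
\item \emph{Question 2:} At such a width, which sampling density $K$ is necessary and sufficient for a given accuracy?
\end{itemize}

\section{Main results}\label{sec:main}

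\subsection{The tangent space at $P$}
Let $\widehat\Sigma=\frac1K\sum_i(X_i-\bar X)(X_i-\bar X)^T$, where $\bar X$ is the sample mean. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let the rows of $A\in\R^{m\times n}$ be its $m$ leading orthonormal eigenvectors.

\begin{theorem}[PCA at the scale of the reach]\label{thm:pca}
Let $r\le c_0\tau$, $0<\alpha<1$ and $K\ge Cm\log(m/\alpha)$. For every instance, with probability at least $1-\alpha$,
\[
\frac{cr^2}m\le\lambda_m\le\lambda_1\le\frac{Cr^2}m,\qquad
\lambda_{m+1}\le\frac{Cr^4}{m\tau^2},\qquad
\|A^TA-\Pi_P\|\le C_1\frac r\tau ,
\]
where $C_1$ is an absolute constant.
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:pca}.}
The admissible width depends on neither dimension, and the sampling density is within a logarithm of the trivial bound $m$. Subtracting the mean is essential. On a round sphere the normal coordinate has second moment of order $r^4/\tau^2$, while a tangential coordinate has at most $r^2/m$. Uncentered PCA therefore fails when $r\gg\tau/\sqrt m$.

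\subsection{The tangent spaces throughout the neighborhood}
Using the PCA subspace at every point of $\Omega$ gives $\risk=O(r^2/\tau^2)$. We now improve on this by an arbitrary factor $\ell$ without reducing the width. Fix an integer $1\le\ell\le m$ and set
\[
s_0=\frac{r^2}{m\ell},\qquad L=\lceil C_2\ell\rceil,\qquad B\sim N(0,s_0I_m),
\]
where $C_2$ is a large absolute constant. The estimator has three steps.
\begin{enumerate}
\item Compute $A$ from the first half of the sample, and put $f(X)=(I-A^TA)X$.
\item Among polynomial maps $p:\R^m\to\R^n$ of degree at most $L$, find the minimizer $\widehat p$ of
\[
\sum_{i>K/2}\E_B\,|p(AX_i+B)-f(X_i)|^2 .
\]
\item Let $\widehat T(X)$ be the range of the $n\times m$ matrix $A^T+\widehat G(X)$, where $\widehat G(X)=\E_B\,D\widehat p(AX+B)$.
\end{enumerate}
The expectations are Gaussian moments and are computed exactly.

\begin{theorem}[Polynomial-time estimation]\label{thm:main}
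Let $r\le c_0\tau$, $1\le\ell\le m$ and $K\ge m^{C\ell}$. For every instance, with probability at least $1-1/m$,
\[
\risk(\widehat T)\le\frac C\ell\,\frac{r^2}{\tau^2}.
\]
The estimator can be computed, and evaluated at any point, in time polynomial in $K$ and $n$. The same error is achieved with $n^2m^{C\ell}$ statistical queries of tolerance $(r/\tau)\,n^{-1}m^{-C\ell}$.
\end{theorem}

\begin{theorem}[Lower bound on the sampling density]\label{thm:lower}
Let $m\ge m_0$, $n\ge m^5$ and $r\le c_0\tau$. Let $1\le\ell\le\sqrt m/24$ be an integer and let $K\le m^\ell$. For every estimator, even one that knows $P$ and $T_PS$, there is an instance on which $\risk(\widehat T)\ge c\,r^2/(\ell\tau^2)$ with probability at least $1/2$.
\end{theorem}

\noindent\textbf{Interpretation of Theorems \ref{thm:main} and \ref{thm:lower}.}
Let $\risk^*$ be the infimum of the errors that some estimator guarantees with probability $2/3$ on every instance. Take $\ell\asymp\log K/\log m$ in the two theorems, and use Theorem \ref{thm:pca} when $K<m^C$. For $m\ge m_0$, $n\ge m^5$ and $r\le c_0\tau$, we obtain
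\begin{equation}\label{eq:rate}
\boxed{\ \risk^*\asymp\frac{r^2}{\tau^2}\,\frac{\log m}{\log K}\qquad\text{for }\ Cm\log m\le K\le e^{\sqrt m},\ }
\end{equation}
and this rate is attained in polynomial time. Thus, in this range, reducing the typical angle from $r/\tau$ to $\varepsilon r/\tau$ takes $m^{\Theta(1/\varepsilon^2)}$ samples. Doing so by shrinking the neighborhoods takes about $\varepsilon^{-m}$.

The estimator uses only moments of low degree, so it also handles noisy samples, a case left open in \cite{TVF}.

\begin{corollary}[Noisy samples]\label{cor:noise}
Suppose that we observe $X_i+\sigma Z_i$, where the $Z_i$ are independent standard Gaussian vectors in $\R^n$, and that $\sigma$ and a point $O$ with $|O-P|\le r$ are known. Then the error bound of Theorem \ref{thm:main} is attained, with the same probability and in time polynomial in $K$ and $n$, provided that $K\ge n^4(\tau/r)^2(m+m\sigma/r)^{C\ell}$.
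\end{corollary}

For $r=c_0\tau$ and fixed $\ell$, the cost remains polynomial even if the noise in each coordinate exceeds the reach.

\subsection{Sampling widths beyond the reach}

\begin{theorem}[Computational barrier]\label{thm:sq}
Fix $0<\delta<1$, let $m$ be large in terms of $\delta$, and let $n=m^5$. There is an instance $(S,P,\mu)$ with $r=C\tau/\delta$, $\Omega=S$ and $O=0$ that has the following properties.
\begin{enumerate}
\item[(i)] As a Riemannian manifold, $S$ is $(1+o(1))$-bi-Lipschitz to a round sphere.
\item[(ii)] If the instance is rotated by an unknown orthogonal matrix $U$, then $n^2$ samples determine $US$ almost surely.
\item[(iii)] For every algorithm that makes at most $\exp(m^{1-\delta})$ statistical queries of tolerance at least $\exp(-m^{1-\delta})$, there are a rotation $U$ and a valid oracle for which $\E\,\risk(\widehat T)\ge1-2m^{-4}$.
\end{enumerate}
\end{theorem}

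\noindent\textbf{Interpretation of Theorem \ref{thm:sq}.}
In the statistical query model, the answer to Question 1 is the reach, up to absolute constants. At $r=c_0\tau$, every fixed accuracy can be attained efficiently on every manifold. At $r=C\tau$, an efficient algorithm can be forced to return subspaces almost orthogonal to the true ones, although polynomially many samples contain all the information.

\section{Analysis}\label{sec:analysis}

\subsection{Geometry of the sampling neighborhood}
In the proofs of the upper bounds we take $\tau=1$, $P=0$ and $r\le c_0$. This is legitimate because the estimators commute with translations and dilations. The symbols $\nabla$ and $\dv$ refer to $S$ when applied to objects on $S$.

By \eqref{eq:reach} and polarization, the second fundamental form satisfies $|\II(v,w)|\le|v||w|$. The Gauss equation then gives $|\Ric(v,v)|\le2m|v|^2$. For constant vectors $o,e\in\R^n$ and tangent vectors $v,w$,
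\begin{equation}\label{eq:fields}
\ip{\nabla_v\Pi_X(X-o)}{w}=\ip vw+\ip{X-o}{\II(v,w)},\qquad
\ip{\nabla_v\Pi_Xe}{w}=\ip e{\II(v,w)}.
\end{equation}
Let $\rho=\Pi_XX$ be the gradient of $|X|^2/2$. By \eqref{eq:reach}, $|X-\rho|\le|X|^2/2$, so $|\rho|\ge|X|/2$. Flowing along $-\rho/|\rho|$ therefore joins any point of $\Omega$ to $0$ by a path in $\Omega$ of length at most $2r$. Hence $\Omega$ is connected and $\|\Pi_X-\Pi_0\|\le2r$ on $\Omega$. Its boundary is smooth, with outward normal $\mathbf n=\rho/|\rho|$. By \eqref{eq:fields}, the second fundamental form of $\partial\Omega$ in $S$ satisfies
\begin{equation}\label{eq:bdry}
|v|^2/(2r)\le\II_\partial(v,v)\le4|v|^2/r .
\end{equation}

Fix any $A\in\R^{m\times n}$ with $AA^T=I$ and $\|A^TA-\Pi_0\|\le C_1r$. Then $\|A^TA-\Pi_X\|\le Cr$ on $\Omega$. For small $c_0$ it follows that
\begin{equation}\label{eq:A}
|Av|\ge0.9|v|\ \text{ for tangent vectors and chords $v$ of $\Omega$},\qquad |\Pi_XA^Tb|\ge0.9|b|\ \text{ for }b\in\R^m.
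\end{equation}
So $y=AX$ is a global coordinate on $\Omega$. Let $F$ be the inverse map and $J=DF$. Then $J=A^T+G$, where $G=(I-A^TA)J$ is the slope that we want to estimate. We have $\|G\|\le Cr$ and $|f|\le Cr^2$. The map $I-J(X)A$ has bounded norm and vanishes on $T_XS$. Applying it to $X'-X$ and using \eqref{eq:reach} gives
\begin{equation}\label{eq:taylor}
|f(X')-f(X)-G(X)(y'-y)|\le C|y'-y|^2 .
\end{equation}
In particular, $|D^2F(v,w)|\le C|v||w|$.

\subsection{Accuracy of PCA}
Put $t_0=m/r^2$. For $t\ge0$ and $z\in\R^m$, let $\mu_{t,z}$ be the probability measure proportional to $\exp(-t|AX-z|^2/2)\,\mu_0$. The following lemma is the geometric core of the paper.

\begin{lemma}\label{lem:poinc}
For all $t\ge0$ and $z\in\R^m$ the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle\Var_{\mu_{t,z}}\varphi\le\frac C{t+t_0}\int|\nabla\varphi|^2d\mu_{t,z}$ for every smooth function $\varphi$ on $\Omega$.
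\item[(ii)] If $t\ge t_0$, then $\|\Cov_{\mu_{t,z}}(AX)\|\le t^{-1}\big(1+C\sqrt{m/t}\big)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:poinc}. The Ricci curvature can be negative of order $m$, but the convexity of the boundary is worth $m/r^2$. We move this gain into the interior by combining Reilly's formula with a Hardy inequality, in the spirit of Kolesnikov and Milman \cite{KolM}. The leading constant $1$ in (ii) is what produces the optimal exponent in Theorem \ref{thm:main}. The case $t=0$ does not involve $A$, so it may be used to prove Theorem \ref{thm:pca} and to fix $C_1$.

\begin{lemma}\label{lem:var}
For every unit vector $v\in T_0S$, we have $\Var_{\mu_0}\ip vX\ge cr^2/m$.
\end{lemma}

This lemma and Theorem \ref{thm:pca} are proved in Appendix \ref{app:pca}.

\subsection{Accuracy of the polynomial estimator}
Let $X\sim\mu_0$, and let $(B_s)$ be an independent Brownian motion in $\R^m$. Define the noisy coordinate and the optimal denoiser by
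\[
Y_s=AX+B_s,\qquad g_s(z)=\E[f(X)\mid Y_s=z].
\]
The conditional law of $X$ given $Y_s=z$ is $\mu_{1/s,z}$. We first show that the denoiser responds to the noise through the slope $G(X)$.

\begin{lemma}\label{lem:exp}
Let $R_s=g_s(Y_s)-f(X)-G(X)B_s$. If $s\ge r^2/m^2$, then $\|R_s\|_2\le Cms$.
\end{lemma}

Next, a function that is orthogonal to low-degree polynomials is quickly erased by further noise.

\begin{lemma}\label{lem:decay}
Let $w:\R^m\to\R$ be smooth, with all derivatives of polynomial growth. Suppose that $\E[w(Y_{s_0})p(Y_{s_0})]=0$ for all polynomials $p$ of degree at most $L$. Then
\[
\big\|\E[w(Y_{s_0})\mid Y_s]\big\|_2\le(s_0/s)^2\,\|w(Y_{s_0})\|_2\qquad(s\ge s_0).
\]
\end{lemma}

The proof adapts the monotonicity of Rayleigh quotients along the heat flow from \cite{KP}. The idea of applying this to polynomial approximation is that of \cite{BK2}. Here Lemma \ref{lem:poinc} takes the place of log-concavity. Combining the last two lemmas over dyadic noise levels gives an approximation error of order $1/\ell$, rather than the $1/\sqrt\ell$ that holds for general Lipschitz functions. This gain is what allows us to differentiate.

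\begin{lemma}\label{lem:approx}
There is a polynomial map $p$ of degree at most $L$ with $\|g_{s_0}(Y_{s_0})-p(Y_{s_0})\|_2\le Cr^2/\ell$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:exp}--\ref{app:approx}. Theorem \ref{thm:main} and Corollary \ref{cor:noise} are deduced in Appendix \ref{app:main}.

\subsection{Optimality of the bounds}
Both lower bounds use a random projection of a Veronese embedding, analyzed by a net argument as in \cite{BW}. Let $d\in\{m-1,m\}$, $q\ge m^5/2$, $1\le k\le\sqrt m$ and $\eta=m^{-3/2}$. Let $\Xi$ be a $q\times(d+1)^k$ matrix with independent $N(0,1/q)$ entries, and put
\[
\Phi:\Sph^d\to\Sph^{q-1},\qquad\Phi(u)=\Xi u^{\otimes k}/|\Xi u^{\otimes k}| .
\]

\begin{lemma}\label{lem:embed}
With probability $1-o(1)$ as $m\to\infty$, uniformly in $k$ and $q$, the following hold for all $u,u'\in\Sph^d$ and $v\perp u$:
\[
\big||\Xi u^{\otimes k}|-1\big|\le\eta,\quad |D\Phi(u)v|=(1+O(\eta))\sqrt k\,|v|,\quad|\Phi(u)-\Phi(u')|=(1+O(\eta))\,|u^{\otimes k}-u'^{\otimes k}| .
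\]
Moreover, the second derivative of $\Phi$ along every unit-speed great circle has norm at most $Ck$.
\end{lemma}

We call such a matrix $\Xi$ \emph{good}. For Theorem \ref{thm:lower} we use a small multiple of $\Phi$ as a normal displacement. For Theorem \ref{thm:sq} we use the image of $\Phi$ itself, with a density that makes its low moments equal to those of the ambient sphere. Moment matching as a source of statistical query lower bounds is the method of \cite{DKS}. The proofs are in Appendices \ref{app:embed}--\ref{app:sq}.

\section{Discussion}\label{sec:disc}

The rate \eqref{eq:rate} is consistent with the rate $K^{-1/m}$ of \cite{AL}. That rate describes the limit $K\to\infty$ for fixed $m$, while \eqref{eq:rate} describes subexponential sample sizes, with constants free of $m$. The criteria also differ. In \cite{AL} the largest angle at the worst sample point is controlled. Theorem \ref{thm:main} controls an average over angles and points, so it says nothing about an exceptional point such as $P$. For that point we have Theorem \ref{thm:pca}, which bounds the largest angle.

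Compared with \cite{TVF}, we sample by volume in an ambient ball instead of over a tangential cube. This is the law obtained by selecting neighbors from a data set, and it does not presuppose knowledge of $T_PS$. We use the reach in place of the curvature at $P$, and we need no bound on third derivatives.

As in \cite{TVF}, $K$ counts the samples in one neighborhood. Covering a whole manifold by balls of radius $c_0\tau$ may take exponentially many balls. Theorem \ref{thm:main} shows that once the manifold is sampled at this scale, each further fixed gain in accuracy costs only a polynomial factor. Theorem \ref{thm:sq} shows that, for statistical query algorithms, localizing to this scale cannot be avoided in general.

\section{Concluding Remarks}\label{sec:concl}

We have determined the minimax error of tangent space estimation in high intrinsic dimension and large codimension, and attained it in polynomial time. We have also identified the reach as the order of the largest sampling width that permits efficient estimation by statistical queries. We have not optimized the constants, and we make no claim about performance at moderate $m$. Three questions remain open: the exact value of the critical ratio $r/\tau$, the optimal rate in small codimension, and the optimal rate for the largest principal angle.

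\begin{thebibliography}{99}
\bibitem{Donoho} D.~Donoho and C.~Grimes. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. \emph{Proc. Natl. Acad. Sci. USA}, 100:5591--5596, 2003.
\bibitem{ZhangZha} Z.~Zhang and H.~Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. \emph{SIAM J. Sci. Comput.}, 26:313--338, 2004.
\bibitem{SingerWu} A.~Singer and H.-T.~Wu. Vector diffusion maps and the connection Laplacian. \emph{Comm. Pure Appl. Math.}, 65:1067--1144, 2012.
\bibitem{TVF} H.~Tyagi, E.~Vural and P.~Frossard. Tangent space estimation for smooth embeddings of Riemannian manifolds. \emph{Inf. Inference}, 2:69--114, 2013.
\bibitem{KM} D.~Kaslovsky and F.~Meyer. Non-asymptotic analysis of tangent space perturbation. \emph{Inf. Inference}, 3:134--187, 2014.
\bibitem{LON} U.~Lim, H.~Oberhauser and V.~Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357.
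\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47:177--204, 2019.
\bibitem{WM} Y.~Wu and M.~Maggioni. The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
\bibitem{Stanczuk} J.~Stanczuk, G.~Batzolis, T.~Deveney and C.-B.~Sch\"onlieb. Diffusion models encode the intrinsic dimension of data manifolds. In \emph{Proc. ICML}, 2024.
\bibitem{CLY} J.~Chen, R.~Li and Z.~Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.
\bibitem{BK1} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{BK2} P.~Bizeul and B.~Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
\bibitem{KP} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32:939--967, 2023.
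\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109v2.
\bibitem{GKL} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45:983--1006, 1998.
\bibitem{AK} E.~Aamari and A.~Knop. Adversarial manifold estimation. arXiv:2011.04259.
\bibitem{KolM} A.~Kolesnikov and E.~Milman. Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.}, 27:1680--1702, 2017.
\bibitem{BW} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9:51--77, 2009.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. FOCS}, 2017.
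\bibitem{Tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\end{thebibliography}

\appendix
\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lem:poinc}}\label{app:poinc}
Let $V=t|AX-z|^2/2$ and $\dv_V\xi=\dv\xi-\ip{\nabla V}\xi$. All integrals over $\Omega$ and $\partial\Omega$ carry the weight $e^{-V}$, normalized so that $\Omega$ has mass one.

\emph{Step 1: an integral inequality.} For a vector field $\xi$, the Ricci identity gives
\[
\dv_V(\nabla_\xi\xi-\xi\dv_V\xi)=\tr\big((\nabla\xi)^2\big)+(\Ric+\nabla^2V)(\xi,\xi)-(\dv_V\xi)^2 .
\]
If $\xi$ is tangent to $\partial\Omega$, integration yields Reilly's formula
\begin{equation}\label{eq:reilly}
\int(\dv_V\xi)^2=\int\Big[\tr\big((\nabla\xi)^2\big)+(\Ric+\nabla^2V)(\xi,\xi)\Big]+\int_{\partial\Omega}\II_\partial(\xi,\xi).
\end{equation}
For any other field $\zeta$ we have $\dv_V(|\xi|^2\zeta)\le\|\nabla\xi\|_F^2+(\dv_V\zeta+|\zeta|^2)|\xi|^2$. Therefore
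\[
\int\|\nabla\xi\|_F^2\ge-\int(\dv_V\zeta+|\zeta|^2)|\xi|^2+\int_{\partial\Omega}\ip\zeta{\mathbf n}|\xi|^2 .
\]
Also $\nabla^2V(v,v)\ge t|Av|^2-t|AX-z||v|^2$. Now let $\xi=\nabla u$ with $\partial_{\mathbf n}u=0$, so that $\nabla\xi$ is symmetric. If $\ip\zeta{\mathbf n}\ge-1/(2r)$ on $\partial\Omega$, then by \eqref{eq:bdry} the boundary terms have a nonnegative sum, and
\begin{equation}\label{eq:W}
\int(\dv_V\nabla u)^2\ge\int\big(t|A\nabla u|^2+W|\nabla u|^2\big),\qquad W=-2m-t|AX-z|-\dv_V\zeta-|\zeta|^2 .
\end{equation}

\emph{Step 2: the fields $\zeta$.} Let $X_*$ minimize $|AX-z|$ over $\Omega$. Put $h=X-X_*$, $b=z-AX_*$ and $e=A^Tb/|b|$, with $e=0$ if $b=0$. Then $|h|\le2r$ and $\nabla V=t\,\Pi_XA^T(Ah-b)$. We take
\[
\zeta=\Pi_X(\beta h-\gamma e)
\]
with constants $\beta,\gamma$. By \eqref{eq:fields}, $m/2\le\dv\Pi_Xh\le2m$ and $|\dv\Pi_Xe|\le m$.

We claim that $\ip e{\Pi_Xh}\le0$ on $\Omega$. Suppose $b\ne0$. By \eqref{eq:A}, $\Pi_{X_*}e\neq0$, so $X_*\in\partial\Omega$. The optimality condition reads $\Pi_{X_*}e=\lambda\Pi_{X_*}X_*$ with $\lambda\ge0$, and taking norms gives $0.9/r\le\lambda\le2/r$. The vector $e-\lambda X_*$ is thus normal at $X_*$ and has length at most $3$. Since $|X|\le|X_*|$, we have $\ip{X_*}h\le-|h|^2/2$. Using \eqref{eq:reach} at $X$ and then at $X_*$,
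\[
\ip e{\Pi_Xh}\le\ip eh+\tfrac12|h|^2\le\lambda\ip{X_*}h+2|h|^2\le(2-\lambda/2)|h|^2\le0 .
\]
This proves the claim. By \eqref{eq:A} and \eqref{eq:reach} we also have $\ip{Ah}{A\Pi_Xh}\ge|h|^2/2$. Hence
\begin{equation}\label{eq:drift}
\tfrac t2|h|^2\le\ip{\nabla V}h\le t(|h|+|b|)|h|,\qquad-\ip{\nabla V}e\ge t\big(\tfrac12|b|-|h|\big).
\end{equation}
Finally, on $\partial\Omega$ we have $\ip hX\ge|h|^2/2$ and $|\ip{\Pi_X^\perp h}X|\le r|h|^2/2$. So $\ip{\Pi_Xh}{\mathbf n}\ge0$ there.

\emph{Step 3: proof of (i).} Take $a=1/100$, $\beta=-a/(8r^2)$ and $\gamma=a/r$. Then $|\zeta|\le2a/r$, so \eqref{eq:W} applies. By \eqref{eq:drift},
\[
W\ge\frac m{r^2}\Big(\frac a{16}-\frac{4a^2}m-ar-2r^2\Big)+t|b|\Big(\frac a{4r}-1\Big)-t\Big(\frac{5a}2+2r\Big)\ge ct_0-\frac t{10}.
\]
With \eqref{eq:A}, this gives $\int(\dv_V\nabla u)^2\ge c(t+t_0)\int|\nabla u|^2$. Since $\Omega$ is compact and connected with smooth boundary, the Neumann problem $-\dv_V\nabla u=\varphi-\int\varphi$ has a smooth solution. For this solution,
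\begin{equation}\label{eq:dual}
\Var\varphi=\int(\dv_V\nabla u)^2=\int\ip{\nabla\varphi}{\nabla u}.
\end{equation}
The Cauchy--Schwarz inequality now gives (i).

\emph{Step 4: proof of (ii).} Take $\beta=\sqrt{t/m}$ and $\gamma=2$. Then $\ip\zeta{\mathbf n}\ge-2$, so \eqref{eq:W} applies. Since $t\ge t_0$, we have $\beta\le t/8$ and $\sqrt{m/t}\le r$. By \eqref{eq:drift} the terms in $|b|$ cancel, and
\[
W\ge-4m-8-2\beta m-3t|h|+\tfrac14\beta t|h|^2\ge-4m-8-2\beta m-9t/\beta\ge-C\sqrt{tm}.
\]
Hence $\int(\dv_V\nabla u)^2\ge(t-C\sqrt{tm})\int|A\nabla u|^2$. For $\varphi=\ip v{AX}$ with $|v|=1$, \eqref{eq:dual} gives $(\Var\varphi)^2\le\int|A\nabla u|^2$. Therefore $\Var\varphi\le(t-C\sqrt{tm})^{-1}$, which proves (ii). \qed

\subsection{Proofs of Lemma \ref{lem:var} and Theorem \ref{thm:pca}}\label{app:pca}
\begin{proof}[Proof of Lemma \ref{lem:var}]
Expectations refer to $\mu_0$. Recall that $m/2\le\dv\rho\le2m$. The divergence theorem for $\rho$ shows that the area of $\partial\Omega$ is at most $4m/r$ times the volume of $\Omega$. For $(r^2-|X|^2)\rho$ it gives $\frac m2\E(r^2-|X|^2)\le2\E|X|^2$, so $\E|X|^2\ge r^2/3$.

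Let $u=\ip vX$ and $\xi=|\rho|^2\Pi_Xv-\ip v\rho\rho$. This field is orthogonal to $\rho$, hence tangent to $\partial\Omega$, and $|\xi|\le r^2$. By \eqref{eq:fields},
\[
\nabla_w\xi=2\ip\rho w\Pi_Xv-\ip vw\rho-\ip v\rho w+O(r^2|w|).
\]
So $\|\nabla\xi\|\le Cr$ and $\dv\xi=-(m-1)u+O(mr^2)$. From \eqref{eq:reilly} with $V=0$, \eqref{eq:bdry} and the area bound, we get $\E(\dv\xi)^2\le Cmr^2$.

We compute $\E\ip\xi{\nabla u}$ in two ways. Directly, it equals $\E|X|^2-\E u^2+O(r^3)$. By parts, it equals $-\E[u\dv\xi]=(m-1)\E u^2+O(mr^3)$. Comparing the two gives $\E u^2=\E|X|^2/m+O(r^3)$, and hence $\E\ip\xi{\nabla u}\ge r^2/7$. Since $\E\dv\xi=0$, we conclude that $r^4/49\le\Var(u)\,\E(\dv\xi)^2\le Cmr^2\Var u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}]
Variances under $\mu$ and $\mu_0$ differ by at most a factor $2$. The gradient of $\ip vX$ is $\Pi_Xv$. By Lemma \ref{lem:poinc}(i) with $t=0$ and Lemma \ref{lem:var}, unit vectors $v$ therefore satisfy
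\begin{equation}\label{eq:blocks}
\Var_\mu\ip vX\asymp r^2/m\quad(v\in T_0S),\qquad\Var_\mu\ip vX\le Cr^4/m\quad(v\perp T_0S).
\end{equation}
Let $Z'=c\sqrt m\,r^{-1}(\Pi_0+r^{-1}\Pi_0^\perp)(X-\E X)$ and $Z=(1,Z')$. For small $c$ we have $\|\E ZZ^T\|=1$, and $|Z|^2\le Cm$ by \eqref{eq:reach}. The matrix Bernstein inequality with intrinsic dimension \cite[Chapter 7]{Tropp} states, for independent copies of such a vector and $0<\epsilon\le1$, that
\[
\mathbb P\Big(\Big\|\frac1K\sum_iZ_iZ_i^T-\E ZZ^T\Big\|>\epsilon\Big)\le Cm\exp(-cK\epsilon^2/m).
\]
Outside this event, the sample covariance of $Z'$ is within $2\epsilon$ of its covariance. Take $\epsilon$ to be a small constant. Then, with probability at least $1-\alpha$, the bounds \eqref{eq:blocks} hold for $v^T\widehat\Sigma v$ as well.

The eigenvalue bounds follow from the Courant--Fischer theorem. Since $\widehat\Sigma$ is positive semidefinite, $\|\Pi_0^\perp\widehat\Sigma\|^2\le\|\Pi_0^\perp\widehat\Sigma\Pi_0^\perp\|\,\|\widehat\Sigma\|\le Cr^6/m^2$. Hence $\|A^TA-\Pi_0\|=\|\Pi_0^\perp A^T\|\le\|\Pi_0^\perp\widehat\Sigma\|/\lambda_m\le Cr$.
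\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}\label{app:exp}
Let $\psi(z)=\E[B_s\mid Y_s=z]=z-\E[y\mid Y_s=z]$. This is a smooth map with bounded derivative. Let $X'$ be a conditionally independent copy of $X$ given $Y_s$, and let $y'=AX'$. Both $Y_s-y$ and $Y_s-y'$ have law $N(0,sI_m)$, so $\E|y'-y|^4\le Cm^2s^2$. Moreover $\E[y'-y\mid X,Y_s]=B_s-\psi(Y_s)$. Averaging \eqref{eq:taylor} over $X'$ gives
\begin{equation}\label{eq:Rs}
\|R_s\|_2\le Cr\|\psi(Y_s)\|_2+Cms .
\end{equation}

We bound $\psi$ by integrating by parts in all directions except the radial one. The density $\varrho$ of $y$ on $A\Omega$ is proportional to $\det(J^TJ)^{1/2}$. The bound on $D^2F$ gives $|\nabla\log\varrho|\le Cm$. Let $\vartheta=J^TX/|J^TX|$, which on the boundary of $A\Omega$ is the unit normal. Where $|X|\ge r/2$ we have $|J^TX|\ge|\rho|\ge r/4$, and so $\|D\vartheta\|\le C/r$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and has $\chi(1)=1$. The matrix field $M(y)=I-\chi(|X|/r)\vartheta\vartheta^T$ satisfies $\|I-M\|_F\le1$ and $|\dv M|\le Cm/r$, and $M\vartheta=0$ on the boundary. Integrate by parts first in $B_s$ and then in $y$. There is no boundary term, so
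\[
\E\ip{MB_s}{\psi(Y_s)}=s\,\E\tr\big(M\,D\psi(Y_s)\big)=-s\,\E\ip{\dv M+M\nabla\log\varrho}{\psi(Y_s)}\le\frac{Cms}r\|\psi(Y_s)\|_2 .
\]
Also $\|(I-M)B_s\|_2\le\sqrt s$. Since $\|\psi(Y_s)\|_2^2=\E\ip{B_s}{\psi(Y_s)}$, we obtain $\|\psi(Y_s)\|_2\le Cms/r+\sqrt s$. Insert this in \eqref{eq:Rs}, and note that $r\sqrt s\le ms$ for $s\ge r^2/m^2$. \qed

\subsection{Proof of Lemma \ref{lem:decay}}\label{app:decay}
Assume $w\ne0$. Let $\gamma_s$ be the density of $B_s$ and $\pi_s$ that of $Y_s$. For $s>s_0$ put
\[
w_s(z)=\E[w(Y_{s_0})\mid Y_s=z]=\frac{\gamma_{s-s_0}*(w\pi_{s_0})(z)}{\pi_s(z)},\qquad H(s)=\int w_s^2\pi_s,\qquad\mathcal E(s)=\int|\nabla w_s|^2\pi_s .
\]
Given $y$ and $Y_s$, the vector $Y_{s_0}$ is Gaussian, and $y$ is bounded. Hence $w_s$, $\log\pi_s$ and all their derivatives grow at most polynomially, locally uniformly in $s$. This justifies the integrations by parts below. Gaussian convolution is injective and $w_s$ has mean zero, so $H$ and $\mathcal E$ are positive.

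\emph{Step 1: decay at infinity.} In this step only, constants may depend on everything except $s$ and $z$. Let $s\ge2s_0$ and $s'=s-s_0$. Since $|y|\le r$,
\[
\frac{\pi_s(z)}{\gamma_{s'}(z)}\ge2^{-m/2}\exp\Big(\frac{s_0|z|^2}{2s^2}-\frac{r|z|}s-\frac{r^2}{2s}\Big)\ge2^{-m/2}e^{-r^2/s_0}.
\]
With $\kappa=w\pi_{s_0}$, it follows that for large $s$ the quantity $H(s)$ is at most a constant times
\[
\int\frac{(\gamma_{s'}*\kappa)^2}{\gamma_{s'}}=\iint e^{\ip ab/s'}\kappa(a)\kappa(b)\,da\,db .
\]
The function $\kappa$ has Gaussian tails, and its moments of degree at most $L$ vanish. Expanding the exponential gives $H(s)=O(s^{-L-1})$. Therefore $N(s):=-sH'(s)/H(s)$ satisfies $\limsup_{s\to\infty}N(s)\ge L+1$.

\emph{Step 2: growth of $N$.} Let $\Box=\frac12\Delta+\nabla\log\pi_s\cdot\nabla$. Both $\pi_s$ and $w_s\pi_s$ solve the heat equation. Hence $\partial_sw_s=\Box w_s$, and $\frac d{ds}\int Q_s\pi_s=\int(\partial_sQ_s-\Box Q_s)\pi_s$ for any family $Q_s$ with the above growth. Taking $Q_s=w_s^2$ and $Q_s=|\nabla w_s|^2$ gives
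\[
H'=-\mathcal E,\qquad\mathcal E'=\int\Big[-\|\nabla^2w_s\|_F^2+2\nabla^2\log\pi_s(\nabla w_s,\nabla w_s)\Big]\pi_s .
\]
Let $\mathcal L=\Delta+\nabla\log\pi_s\cdot\nabla$. By Bochner's formula and the Cauchy--Schwarz inequality,
\[
\int\Big[\|\nabla^2w_s\|_F^2-\nabla^2\log\pi_s(\nabla w_s,\nabla w_s)\Big]\pi_s=\int(\mathcal Lw_s)^2\pi_s\ge\mathcal E^2/H .
\]
Put $\omega(t)=\sup_z\|\Cov_{\mu_{t,z}}(AX)\|$. We have $\nabla^2\log\pi_s(z)=-I/s+\Cov_{\mu_{1/s,z}}(AX)/s^2$. Combining these facts,
\[
(\log N)'=\frac1s+\frac{\mathcal E'}{\mathcal E}+\frac{\mathcal E}H\le\frac{\omega(1/s)}{s^2}.
\]
Now $1/s_0=\ell t_0$. Use Lemma \ref{lem:poinc}(i) for $t\le t_0$ and (ii) for $t\ge t_0$ to get
\[
\int_{s_0}^\infty\frac{\omega(1/s)}{s^2}\,ds=\int_0^{\ell t_0}\omega(t)\,dt\le\log\ell+C .
\]
With Step 1, this gives $N(s)\ge(L+1)/(C\ell)\ge4$ for all $s>s_0$, provided that $C_2$ is large. So $s^4H(s)$ is nonincreasing. Since $H\le\|w(Y_{s_0})\|_2^2$, the lemma follows. \qed

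\subsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}
Let $p$ be the projection of $g_{s_0}$ in $L^2(\pi_{s_0})$ onto the polynomial maps of degree at most $L$, and let $w=g_{s_0}-p$. All derivatives of $g_{s_0}$ are bounded, so Lemma \ref{lem:decay} applies to each component of $w$. Put $s_j=2^js_0$ and
\[
a_j=\E\ip{g_{s_j}(Y_{s_j})}{w(Y_{s_0})}.
\]
Then $a_0=\|w(Y_{s_0})\|_2^2$. Also $a_j\to0$, by Lemma \ref{lem:decay} and the bound $|g_s|\le Cr^2$.

The conditional mean of $w(Y_{s_0})$ given $(Y_{s_j},Y_{s_{j+1}})$ is $w_{s_j}(Y_{s_j})$. Hence
\[
a_j-a_{j+1}=\E\ip{R_{s_j}-R_{s_{j+1}}-G(X)(B_{s_{j+1}}-B_{s_j})}{w_{s_j}(Y_{s_j})}.
\]
The Brownian increment is independent of $(X,Y_{s_j})$ and contributes nothing. Since $\ell\le m$, we have $s_0\ge r^2/m^2$. Lemmas \ref{lem:exp} and \ref{lem:decay} therefore give
\[
|a_j-a_{j+1}|\le Cm2^js_0\cdot4^{-j}\|w(Y_{s_0})\|_2 .
\]
Summing over $j$ yields $\|w(Y_{s_0})\|_2\le Cms_0=Cr^2/\ell$. \qed

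\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:noise}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:pca}, $\|A^TA-\Pi_0\|\le C_1r$ with probability at least $1-1/(2m)$. Condition on such an $A$. From now on $X\sim\mu$ and $Y=AX+B$. The $L^2$ bounds of Lemmas \ref{lem:exp} and \ref{lem:approx} remain valid up to a factor $\sqrt2$.

\emph{Step 1: the population problem.} Let $g^\mu(z)=\E[f(X)\mid Y=z]$ and $\upsilon=d\mu/d\mu_0$. Then
\[
g^\mu(z)-g_{s_0}(z)=\frac{\Cov_{\mu_{1/s_0,z}}(f,\upsilon)}{\int\upsilon\,d\mu_{1/s_0,z}} .
\]
For a unit vector $v$, the gradient of $\ip vf$ on $\Omega$ has norm at most $Cr$. Lemma \ref{lem:poinc}(i) and the bounds on $\upsilon$ give $|g^\mu-g_{s_0}|\le Cr\sqrt{s_0}\le Cr^2/\ell$.

Let $p^*$ minimize $\E|p(Y)-f(X)|^2$ in degree at most $L$. It is the orthogonal projection of $g^\mu$ onto these polynomials, so Lemma \ref{lem:approx} gives $\|p^*(Y)-g^\mu(Y)\|_2\le Cr^2/\ell$. With Lemma \ref{lem:exp},
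\begin{equation}\label{eq:pop}
\|p^*(Y)-f(X)-G(X)B\|_2\le Cr^2/\ell .
\end{equation}

\emph{Step 2: the sampling error.} Give the polynomials of degree at most $L$ the Hilbert norm $\|p\|_\circ=\|p(B)\|_2$. The Hermite expansion shows that differentiation along $y$ has operator norm at most $|y|\sqrt{L/s_0}$. By Taylor's formula, translation by any $y$ with $|y|\le2r$ has norm at most
\[
\Lambda:=e\,(4Lm\ell)^{L/2}\le m^{C\ell}.
\]
Write $\E_B|p(AX+B)-f(X)|^2=\ip p{\Gamma(X)p}_\circ-2\ip p{b(X)}_\circ+|f(X)|^2$, where $\Gamma(X)$ acts on each component of $p$ in the same way. Translations by $y$ and $-y$ are inverse to each other, so
\[
\Lambda^{-2}I\preceq\Gamma(X)\preceq\Lambda^2I,\qquad\|b(X)\|_\circ\le C\Lambda r^2 .
\]
Thus $p^*=(\E\Gamma)^{-1}\E b$ has norm at most $C\Lambda^3r^2$. With hats denoting averages over the second half of the sample, $\widehat p-p^*=\widehat\Gamma^{-1}(\widehat b-\widehat\Gamma p^*)$. The last factor is an average of independent centered vectors of norm at most $C\Lambda^5r^2$. By Markov's inequality, with probability at least $1-1/(2m)$,
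\[
\|\widehat p(Y)-p^*(Y)\|_2^2\le\Lambda^2\|\widehat p-p^*\|_\circ^2\le Cm\Lambda^{16}r^4/K\le r^4/\ell^2 .
\]
So \eqref{eq:pop} holds for $\widehat p$ as well.

\emph{Step 3: the angles.} For fixed $X$, let $\Psi(B)=\widehat p(AX+B)-f(X)-G(X)B$. Gaussian integration by parts gives $\E_B[\Psi B^T]=s_0(\widehat G-G)$. By Bessel's inequality, $s_0\|\widehat G-G\|_F^2\le\E_B|\Psi|^2$. Therefore
\[
\int\|\widehat G-G\|_F^2\,d\mu\le\frac{Cr^4}{\ell^2s_0}=\frac{Cmr^2}\ell .
\]
The map $\widehat p$ takes values in the span of the $f(X_i)$, which lies in $\ker A$. So $\widehat J=A^T+\widehat G$ satisfies $\widehat J^T\widehat J\succeq I$. Since $\Pi_X^\perp J=0$,
\[
\sum_j\sin^2\theta_j(X)=\|\Pi_X^\perp\widehat J(\widehat J^T\widehat J)^{-1/2}\|_F^2\le\|\Pi_X^\perp(\widehat J-J)\|_F^2\le\|\widehat G-G\|_F^2 .
\]
This proves the error bound.

\emph{Step 4: the cost.} After the PCA, we solve a linear system of size $\binom{m+L}L\le K$ with $n$ right-hand sides. In the monomial basis, its entries and those of $\widehat G(X)$ are computed from products of one-dimensional Gaussian moments. The time is thus polynomial in $K$ and $n$.

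For statistical queries take $O$ as the origin, so that $|X|\le2r$ and $\|b(X)\|_\circ\le2\Lambda r$ on $\Omega$. Let the tolerance be $\epsilon$. The first and second moments of $X/(2r)$ give the covariance up to $Cnr^2\epsilon$ in operator norm. If this is at most $cr^3/m$, the last step in the proof of Theorem \ref{thm:pca} still applies. Next, query the entries of $\Gamma/\Lambda^2$ and $b/(2\Lambda r)$ in an orthonormal Hermite basis. Solving the perturbed system and projecting the values to $\ker A$ gives $p^*$ up to $m^{O(\ell)}\sqrt n\,r\epsilon$ in $\|\cdot\|_\circ$. An error of $r^2/(\Lambda\ell)$ suffices for Step 3. Both requirements hold for $\epsilon=rn^{-1}m^{-C\ell}$ with $C$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
On the ball $|X|\le2r$, each query in Step 4 is a polynomial $Q$ of degree at most $2L$ in at most $m+1$ orthonormal coordinates of $X/r$, and $|Q|\le1$. Its coefficients are therefore at most $m^{O(\ell)}$. Let $\widetilde Q(x)=\E\,Q(x+\mathrm i\sigma Z')$, with $Z'$ standard Gaussian. Then $\widetilde Q(X_i+\sigma Z_i)$ has mean $\int Q\,d\mu$ and variance at most $(m+m\sigma/r)^{O(\ell)}$. Use one half of the sample for each of the two rounds of queries. Chebyshev's inequality and a union bound over the $n^2m^{O(\ell)}$ queries show that, for the stated $K$, all empirical means are within the tolerance with probability at least $1-1/m$.
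\end{proof}

\section{Proofs of the lower bounds}

We use the following standard bound, which follows by comparison with Gaussian moments. For independent uniform points $u,u'$ of $\Sph^d$ with $d\ge m-1$, and for $j\ge2$,
\begin{equation}\label{eq:mom}
\E|\ip u{u'}|^j\le(j/m)^{j/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}
For a two-dimensional subspace $W\subset\R^{d+1}$, let $E_W$ be the span of $\{u^{\otimes k}:u\in W\}$. It has dimension $k+1$. The unit vectors of all these spaces form an $O(k)$-Lipschitz image of the product of $\Sph^k$ with the set of orthonormal $2$-frames. They therefore have an $\epsilon$-net of size $(Ck/\epsilon)^{2m+k+3}$. For $\epsilon=\eta(m+1)^{-k/2}/8$, this size is $\exp(O(m^{3/2}\log m))$.

A fixed unit vector $a$ satisfies $||\Xi a|-1|\le\eta/2$ except with probability $2e^{-cq\eta^2}\le2e^{-cm^2}$. Also $\|\Xi\|\le\|\Xi\|_F\le2(m+1)^{k/2}$ with probability $1-o(1)$. So, with probability $1-o(1)$, the singular values of $\Xi$ on every $E_W$ lie in $[1-\eta,1+\eta]$.

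On this event, $a\mapsto\Xi a/|\Xi a|$ is a diffeomorphism between the unit spheres of $E_W$ and $\Xi E_W$. It has bounded second derivative. It changes lengths of curves, and hence of chords, by a factor $1+O(\eta)$. Along a unit-speed great circle, $a(\theta)=u(\theta)^{\otimes k}$ satisfies $\ip{a(\theta)}{a(\theta')}=\cos^k(\theta-\theta')$. Thus $|a'|^2=k$ and $|a''|^2=3k^2-2k$, and all the assertions follow. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $\tau=1$, $d=m-1$, $q=n-m$ and $k=4\ell+8\le\sqrt m/2$.

\emph{Step 1: the instances.} Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let $S$ be the graph of
\[
f(x)=\beta\,\chi(|x|/r)\,\Phi(x/|x|),\qquad x\in\R^m,\qquad\beta=c_1r^2/k ,
\]
and let $P=0$. The space $T_PS$ does not depend on $\Xi$. If $\Xi$ is good and $c_1$ is a small absolute constant, then $|D^2f(v,v)|\le|v|^2$ and $\|Df\|\le r$. Taylor's formula gives \eqref{eq:reach}, so $S$ has reach at least $1$.

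The set $\Omega$ is the graph over the ball of radius $(r^2-\beta^2)^{1/2}$. Since $\Phi\perp D\Phi\,v$, the volume element of $S$ is $(1+O(\eta))^m=1+o(1)$ times
\[
\varrho(x)=\big(1+\beta^2\chi'(|x|/r)^2/r^2\big)^{1/2}\big(1+k\beta^2\chi(|x|/r)^2/|x|^2\big)^{(m-1)/2}.
\]
Let $x$ have density proportional to $\varrho$ on that ball, and let $\mu$ be the law of $(x,f(x))$. This defines an instance for every good $\Xi$. The law of $x$ is rotation invariant and does not depend on $\Xi$. Since $1\le\varrho\le(1+Cr^2)^m$, we have $\mathbb P(|x|<r/2)=o(1)$.

\emph{Step 2: an unobserved direction.} Let $\Xi$ be Gaussian. Let $x_1,\dots,x_K$ give the samples and $x_0$ an independent test point $X_0$. Put $u_i=x_i/|x_i|$ and $a_i=u_i^{\otimes k}$. Let $v$ be a uniform unit vector orthogonal to $u_0$. Let $\dot a$ be $k^{-1/2}$ times the derivative of $u^{\otimes k}$ at $u_0$ in the direction $v$. Then $a_0,\dot a$ are orthonormal. For an independent copy of $(u_0,v)$, marked by primes,
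\[
\ip{\dot a}{\dot a'}=\ip{u_0}{u_0'}^{k-1}\ip v{v'}+(k-1)\ip{u_0}{u_0'}^{k-2}\ip{u_0}{v'}\ip v{u_0'} .
\]
By \eqref{eq:mom},
\[
\|\E\,\dot a\dot a^T\|\le\big(\E\ip{\dot a}{\dot a'}^2\big)^{1/2}\le k(2k/m)^{(k-2)/2}\le m^{1-k/4}=m^{-\ell-1}.
\]
The same bound holds for $a_0$. So the projections of $a_0$ and $\dot a$ onto the span of $a_1,\dots,a_K$ have mean square at most $Km^{-\ell-1}\le1/m$. With probability $1-o(1)$, the vector $\dot a$ is therefore at distance at least $1/2$ from $\mathcal V=\operatorname{span}(a_0,\dots,a_K)$.

\emph{Step 3: the error.} Condition on the $x_i$, on $v$, on the restriction of $\Xi$ to $\mathcal V$, and on any randomness of the estimator. This fixes $\widehat T(X_0)$. Let $E\subset\R^q$ be spanned by $\Phi(u_0)$ and the projection of $\widehat T(X_0)$ to $\R^q$, so that $\dim E\le m+1$. Conditionally, $\Xi\dot a$ is Gaussian with covariance $\dist(\dot a,\mathcal V)^2I/q$. Hence $\dist(\Xi\dot a,E)\ge1/4$ with probability $1-o(1)$.

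It follows that, with probability $1-o(1)$, the matrix $\Xi$ is good and the tangent vector $(v,Df(x_0)v)$ is at distance at least
\[
\frac{\beta\sqrt k}{|x_0|\,|\Xi a_0|}\dist(\Xi\dot a,E)\ge\frac{c_1r}{8\sqrt k}
\]
from $\widehat T(X_0)$. Fix a good $\Xi$ for which this event has conditional probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ over the sample, it holds for at least half of the pairs $(x_0,v)$. On the other hand, the mean over $v$ of the squared distance is at most $\frac4{m-1}\sum_j\sin^2\theta_j(X_0)$. Hence $\risk(\widehat T)\ge cr^2/k$, and $k\le12\ell$. \qed

\subsection{Proof of Theorem \ref{thm:sq}}\label{app:sq}
Take $d=m$ and $q=n=m^5$. Let $k$ be the least odd integer above $64/\delta$, and let $M=\lceil m^{1-\delta}\rceil$.

\emph{Step 1: the manifold.} Let $\Xi$ be good and $S=\Phi(\Sph^m)$. Suppose that $u,u'$ are at spherical distance $\theta$. Since $k$ is odd, $|u^{\otimes k}-u'^{\otimes k}|^2=2-2\cos^k\theta\ge c\theta^2$. By Lemma \ref{lem:embed}, $\Phi$ is an embedding and (i) holds. By Taylor's formula along a great circle, the normal component of $\Phi(u')-\Phi(u)$ is at most $Ck\theta^2$. So \eqref{eq:reach} holds with $\tau=c\delta$. We take $r=2$ and any $P\in S$, so that $\Omega=S$. The image $\mu_1$ of the uniform measure under $\Phi$ has density $1+o(1)$ with respect to $\mu_0$.

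\emph{Step 2: matching moments.} Let $\nu$ be the uniform probability measure on $\Sph^{n-1}$. In this step $\|\cdot\|_2$ is the norm of $L^2(\nu)$. The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension at most $n^j$, so $\|h\|_\infty\le n^{j/2}\|h\|_2$ on $\mathcal H_j$. Define $\psi_j\in\mathcal H_j$ by $\int h\,d\mu_1=\int h\psi_j\,d\nu$ for all $h\in\mathcal H_j$.

For $h\in\mathcal H_j$, the function $h(z/|z|)$ is orthogonal in Gaussian space to all polynomials of degree less than $j$. The Gaussian vectors $\Xi u^{\otimes k}$ and $\Xi u'^{\otimes k}$ have correlation $\ip u{u'}^k$. The Hermite expansion thus gives $|\E_\Xi\,h(\Phi(u))h(\Phi(u'))|\le|\ip u{u'}|^{kj}\|h\|_2^2$. Sum over an orthonormal basis and use \eqref{eq:mom}. For $1\le j\le2M$ and large $m$,
\[
\E_\Xi\|\psi_j\|_2^2\le n^j(kj/m)^{kj/2}\le n^jm^{-\delta kj/4}\le m^{-11j}.
\]
So $\Theta=\sum_{j=1}^{2M}(2j+1)n^j\|\psi_j\|_2$ has expectation at most $\sum_{j\ge1}(3m^{-1/2})^j=o(1)$. Fix a good $\Xi$ with $\Theta\le1/10$, and let $\psi=\sum_{j=1}^{2M}\psi_j$.

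For a polynomial $w$ with harmonic components $w_i$, put $\|w\|_*=\sum_in^{i/2}\|w_i\|_2\ge\|w\|_\infty$. The product $\psi_jw_i$ has at most $2j+1$ components. Each has degree at most $i+j$ and norm at most $n^{j/2}\|\psi_j\|_2\|w_i\|_2$. Hence $\|\psi w\|_*\le\Theta\|w\|_*$.

Let $\mathrm{pr}$ be the orthogonal projection onto degrees at most $M$. By a Neumann series, the equation $w+\mathrm{pr}(\psi w)=1$ has a solution of degree at most $M$ with $\|w-1\|_\infty\le1/9$. Put $\mu=w\mu_1$. For every polynomial $p$ of degree at most $M$,
\begin{equation}\label{eq:match}
\int p\,d\mu=\int pw(1+\psi)\,d\nu=\int p\,d\nu .
\end{equation}
In particular, $\mu$ is a probability measure and $(S,P,\mu)$ is an instance.

\emph{Step 3: proof of (iii).} Let $U$ be a Haar orthogonal matrix. Let $\phi$ be a query whose restriction to the sphere has harmonic components $\phi_j$. The random variable $\int\phi(UX)\,d\mu(X)$ has mean $\int\phi\,d\nu$. By the Funk--Hecke formula, its variance is
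\[
\sum_{j\ge1}\|\phi_j\|_{L^2(\nu)}^2\iint P_j(\ip X{X'})\,d\mu(X)\,d\mu(X'),
\]
where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. The terms with $j\le M$ vanish by \eqref{eq:match}.

For $j>M$ we use Laplace's formula $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\Sph^{n-2}$. It gives $|P_j(t)|\le\E\min(1,t^2+\xi^2)^{M/2}$. By Lemma \ref{lem:embed}, $\ip{\Phi(u)}{\Phi(u')}=\ip u{u'}^k+O(\eta)$. So $\ip X{X'}^2+\xi^2\le e^{-12}$ except with probability $Ce^{-cm}$. The variance is therefore at most $2e^{-6M}$.

Let the oracle answer $\int\phi\,d\nu$ whenever this is within the tolerance, and truthfully otherwise. Fix the random bits of the algorithm and consider its run on the answers $\int\phi\,d\nu$. The queries and the output $\widehat T_0$ of this run do not depend on $U$. By Chebyshev's inequality and a union bound, the actual run differs from it with probability at most $e^M\cdot e^{2M}\cdot2e^{-6M}$.

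For fixed $X\in S$ and given $UX$, the space $UT_XS$ is a uniform $m$-dimensional subspace of $(UX)^\perp$. Hence $\widehat T_0$ has expected error at least $1-m/(n-1)$. The expected error of the algorithm, averaged over $U$, is thus at least $1-m/(n-1)-2e^{-3M}\ge1-2m^{-4}$. Some $U$ attains this bound.

\emph{Step 4: proof of (ii).} We may assume that the true rotation is the identity. The manifold $S$ is compact, connected, real analytic and semialgebraic. If $US\ne S$, analytic continuation shows that $S\cap US$ has dimension at most $m-1$. The semialgebraic set
\[
\{(U,X_1,\dots,X_K):US\ne S,\ X_i\in S\cap US\text{ for all }i\}
\]
therefore has dimension at most $n(n-1)/2+K(m-1)$. For $K=n^2$ this is less than $Km$, so its projection to $S^K$ has measure zero. Almost surely, $S$ is the only rotated copy that contains the sample. \qed

\end{document}
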